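# STRONG APPROXIMATION OF KERNEL ESTIMATORS FOR CAUSAL PROCESSES WITH BOUNDED CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel density and regression estimators built from $p$ lagged values of a causal process with a bounded one-step conditional density. We construct a single iid sequence, not depending on the sample size, location or bandwidth, whose kernel estimators approximate those of the time series. Under the projective condition used by Wu (2003) for asymptotic normality, together with moment, continuity and bandwidth conditions, the difference is negligible both pointwise and, almost surely, uniformly on bounded sets. For density estimation with a Lipschitz kernel and bandwidth $b\ge n^{-2/(3p+1)}$, its root mean square is $O[(nb^{p-1})^{-1/2}]$. If $p\ge2$ and the observations are bounded, no coupling achieves a smaller order. Mixing is not assumed.

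**Keywords:** Coupling; Kernel estimation; Law of the logarithm; Martingale; Poisson process; Whitening by windowing.

## 1 Introduction

Let $(\varepsilon_t,\theta_t)$, $t\in\mathbb Z$, be iid pairs of random elements, and let

$$X_t=F(\ldots,\varepsilon_{t-1},\varepsilon_t)\tag{1}$$

for a real measurable function $F$. Linear processes have this form, as do the stationary solutions of many nonlinear recursions. Fix $p\ge1$ and put

$$Z_t=(X_{t-1},\ldots,X_{t-p}),\qquad Y_t=G(Z_t,\theta_t).\tag{2}$$

The two members of a pair may be dependent, so autoregression is included. We call the model *exogenous* if they are independent. Density estimation, where $G\equiv1$, counts as exogenous.

For a product kernel $K$ and a bandwidth $b$, define

$$f_n(x)=\frac1{nb^p}\sum_{t=1}^nK\Big(\frac{x-Z_t}b\Big),\qquad S_n(x)=\frac1{nb^p}\sum_{t=1}^nY_tK\Big(\frac{x-Z_t}b\Big).\tag{3}$$

Then $f_n$ estimates the density $f$ of $Z_1$, and $S_n/f_n$ is the Nadaraya–Watson estimator. Wu (2003, Theorem 1) proved that $\sqrt{nb^p}[S_n(x)-\mathbb ES_n(x)]$ has the same normal limit as for independent data. He required a projective condition on conditional densities, and that $b=b_n$ satisfy

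$$b_n\to0,\qquad nb_n^p\to\infty.\tag{4}$$

Under a stronger condition involving derivatives, his Theorem 2 gives the iid order of the uniform error of $f_n$.

These are instances of what Hart (1996) called whitening by windowing, and others have been established one statistic at a time. Wu and Mielniczuk (2002) and Wu, Huang and Huang (2010) obtained limit laws under short and long memory. El Machkouri (2014) proved asymptotic normality under physical dependence. Hansen (2008) gave uniform rates under strong mixing, and Liu and Wu (2010) found the Gumbel limit of the maximum deviation for one regressor.

The closest predecessor of this paper is Neumann (1998), who coupled a whole density estimator with one from iid data. In dimension $d$ his error is $n^{-1/2}+(nb^d)^{-1}$ up to logarithms. He assumed exponential $\beta$-mixing and a bounded density for each observation given the preceding ones. The second assumption excludes the vectors $Z_t$ when $p\ge2$, because $Z_{t-1}$ determines all but one coordinate of $Z_t$. Neumann and Kreiss (1998) gave a related approximation for autoregression in mixing Markov chains.

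We strengthen both of Wu's theorems to approximations by the estimators of one iid sequence.

* Under the dependence condition of his central limit theorem, the two estimators differ by $o[(nb_n^p)^{-1/2}]$ in $L^2$ whenever (4) holds. For $p\ge2$ we assume continuity of the conditional law of $Y_t$, whereas he assumed continuity of two moments.
* Under moment and Hölder conditions, we bound the difference almost surely, simultaneously in $n$, $x$ and $b$. For regular kernels, densities and bandwidths this gives the exact constant in his uniform bound. It also removes his derivative condition on bounded sets when the bandwidth decays polynomially.
* For $p\ge2$ and bounded observations, no coupling of density estimators has error below the stochastic error of a $(p-1)$-dimensional problem. Ours attains this order for Lipschitz kernels when $b\ge n^{-2/(3p+1)}$.

We do not claim optimality for smaller bandwidths or for models that are not exogenous.

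The construction turns the data into a Poisson process by a random change of time. This device goes back to Meyer (1971); see Vere-Jones and Schoenberg (2004) for marked processes. We use it in the form of the soft local times of Popov and Teixeira (2015), which de Bernardini, Gallesco and Popov (2018) applied to compare Markov chains with iid sequences. Isolating a sum of conditional densities is the idea of Wu and Mielniczuk (2002), and matching observations through small cells is in the spirit of Neumann's work. Our additions are a partial resampling that makes the time change applicable to overlapping lags and to feedback from $Y_t$, the error analysis without mixing, and the lower bound.

Section 2 states the results, Section 3 treats nonlinear and linear models, and Section 4 gives the construction and the proofs.

## 2 Main Results

The kernel is $K(u)=K(u_1)\cdots K(u_p)$, where the factor is a bounded probability density vanishing outside $[-M,M]$. Put $\kappa=\int_{\mathbb R}K^2$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and $\|\cdot\|=\|\cdot\|_2$. Constants $c,C>0$ are nonrandom and do not depend on $n\ge2$, $x$ or $b$.

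Let $\mathcal F_t$ be generated by the pairs up to time $t$, and let $\mathcal P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. **Throughout we assume that**

$$X_1\text{ has a conditional density given }\mathcal F_0\text{ that is bounded by a constant }f_*.\tag{5}$$

For $p=1$ this is condition (8) of Wu (2003). For $p\ge2$ it is somewhat stronger, and it is the form used in the proof of his Lemma 2. By (5), $Z_{t+p+1}$ has a conditional density $f(y|\mathcal F_t)\le f_*^p$. We fix a stationary, jointly measurable version and take $f(y)=\mathbb Ef(y|\mathcal F_0)$.

For $2\le q<\infty$ consider the condition

$$\sup_y\sum_{t\ge0}\|\mathcal P_0f(y|\mathcal F_t)\|_q<\infty.\tag{$P_q$}$$

Let $\mathbb H$ be the Hilbert space with norm $|\psi|_{\mathbb H}^2=\sum_{\alpha\in\{0,1\}^p}\int|\psi^{(\alpha)}|^2$, and consider also

$$\sum_{t\ge0}\big(\mathbb E|\mathcal P_0f(\cdot|\mathcal F_t)|_{\mathbb H}^2\big)^{1/2}<\infty.\tag{$S$}$$

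Conditions $(P_2)$ and $(S)$ are Wu's (9) and (13). The second implies the first by the Sobolev inequality $\sup|\psi|\le2^{p/2}|\psi|_{\mathbb H}$.

The coupling depends on two resolutions. Choose $\gamma>0$ and $\nu\ge0$ with $(p-1)\gamma+\nu<1$. On the block $2^{j-1}<t\le2^j$, $j\ge0$, put $h_t=2^{-j\gamma}$. If $p=1$, put $h_t=0$ instead and read $h_t^{p-1}$ as $1$. Choose positive integers $k_t$, constant on blocks, with

$$k_t\le k_n\le4(n/t)^\nu k_t\qquad(t\le n).\tag{6}$$

In the exogenous case take $k_t\equiv1$.

For each such choice, Section 4 constructs on an enlarged probability space **iid pairs $(Z_j^*,Y_j^*)$, $j\ge1$, distributed as $(Z_1,Y_1)$**. They do not depend on $n$, $x$, $b$ or $K$. For an exogenous model with $p=1$ they are a random permutation of the original sequence. Let $f_n^*$ and $S_n^*$ be the estimators (3) computed from them. Every bound below for $S_n-S_n^*$ also holds for $f_n-f_n^*$, with the same coupling.

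Fix $D\subset\mathbb R^p$ and $b_0\in(0,1]$, and let $D^+=\{y:\operatorname{dist}(y,D)\le(M+2)b_0\}$.

**Condition 1.** *For some $r\in(2,\infty]$, $\sup_{y\in D^+}\|G(y,\theta_0)\|_r<\infty$.*

**Condition 2.** *$K$ is Hölder continuous of order $\eta\in(0,1]$. If $p\ge2$, then also $2\eta\gamma<1$ and $\|G(y,\theta_0)-G(z,\theta_0)\|\le C|y-z|^\eta$ on $D^+$.*

Under Condition 1, the inequality $2\eta\gamma<1$ can always be met by decreasing $\eta$. Put $\mathcal B_n=[\max(h_n,n^{-1/p}),b_0]$ and

$$\rho_n(b)=\sqrt{k_nb}+k_n^{1/r-1/2}+(h_n/b)^\eta,\qquad\delta_n=\Big(\frac{k_n}{nh_n^{p-1}}\Big)^{1/4}.$$

*In the exogenous case the middle term of $\rho_n$ is omitted.* Note that $\delta_n=O(n^{-c})$.

### 2.1 Pointwise approximation and asymptotic normality

**Theorem 1.** *Assume $(P_2)$, Condition 1 and, if $p\ge2$, Condition 2. Then for all $b\in\mathcal B_n$,*

$$\sqrt{nb^p}\,\sup_{x\in D}\|S_n(x)-S_n^*(x)\|\le C[\rho_n(b)+\delta_n].\tag{7}$$

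Condition 2 is needed only for the rate.

**Corollary 1.** *Assume (4), $(P_2)$ and Condition 1 with $D=\{x\}$. If $p\ge2$, let the law of $G(y,\theta_0)$ be weakly continuous at $y=x$. For suitable resolutions, which do not depend on $x$,*

$$\sqrt{nb_n^p}\,\|S_n(x)-S_n^*(x)\|\to0.$$

Let $V_2(y)=\mathbb EG^2(y,\theta_0)$ and suppose that $V_2f$ is continuous at $x$. Lyapunov's theorem for $S_n^*$ then gives Wu's conclusion,

$$\sqrt{nb_n^p}\,[S_n(x)-\mathbb ES_n(x)]\Rightarrow N[0,V_2(x)f(x)\kappa^p].$$

### 2.2 An almost sure uniform approximation

Define $H_n(y)=\sum_{t=1}^n[f(y|\mathcal F_{t-p-1})-f(y)]$ and

$$\bar H_n(y)=\sum_{j\ge0:\,2^j<2n}\ \max_{m\le2^j}|H_m(y)|,\qquad\Lambda_n(x,b)=b^{-p}\int_{|y-x|\le(M+2)b}\bar H_n(y)\,dy.$$

The next theorem assumes neither $(P_2)$ nor $(S)$. The strength of dependence enters only through $\Lambda_n$.

**Theorem 2.** *Assume Conditions 1 and 2. If $D$ is unbounded, assume $\mathbb E|X_0|^\alpha<\infty$ for some $\alpha>0$. Almost surely, for all large $n$, all $x\in D$ and all $b\in\mathcal B_n$,*

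$$|S_n(x)-S_n^*(x)|\le C\Big\{\sqrt{\frac{\log n}{nb^p}}\big[\rho_n(b)+\delta_n(\log n)^{1/4}\big]+\frac{n^{1/r}\log n}{nb^p}+\frac{\Lambda_n(x,b)}n\Big\}.\tag{8}$$

**Proposition 1.** *The following hold almost surely, uniformly in $n^{-1/p}\le b\le b_0$.*

*(a) Under $(P_2)$, $\Lambda_n(x,b)=O(\sqrt n\log^2n)$ for each fixed $x$.*

*(b) Under $(P_2)$, for bounded $D$ and $b\le n^{-\tau}$ with $\tau>0$ fixed, $\sup_{x\in D}\Lambda_n(x,b)=o(\sqrt{nb^{-p}\log n})$.*

*(c) Under $(P_q)$, for bounded $D$, $\sup_{x\in D}\Lambda_n(x,b)=o[b^{-p/q}\sqrt n(\log n)^{2/q}]$.*

*(d) Under $(S)$, $\sup_{x\in\mathbb R^p}\Lambda_n(x,b)=O(\sqrt{n\log\log n})$.*

**Corollary 2.** *Let the model be exogenous, take $\gamma=3/(3p+1)$, and assume $(P_2)$ and Conditions 1 and 2 with $\eta=1$. For $n^{-2/(3p+1)}\le b\le b_0$,*

$$\sup_{x\in D}\|S_n(x)-S_n^*(x)\|\le\frac C{\sqrt{nb^{p-1}}}.\tag{9}$$

*Assume further the conditions of Theorem 2 with $r=\infty$. Suppose either that $(S)$ holds, or that $p\ge2$, $D$ is bounded and $(P_4)$ holds. Almost surely, for all large $n$ and all $n^{-2/(3p+1)}\sqrt{\log n}\le b\le b_0$,*

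$$\sup_{x\in D}|S_n(x)-S_n^*(x)|\le C\sqrt{\frac{\log n}{nb^{p-1}}}.\tag{10}$$

*Proof.* Here $\delta_n\le Cn^{-1/(3p+1)}$ and $h_n\le b^{3/2}$, so (7) gives (9). In the second range, $\delta_n(\log n)^{1/4}\le C\sqrt b$ and $nb^{p+1}\ge\log n$. Now use (8) with Proposition 1(d) or (c), noting that $p/4\le(p-1)/2$ for $p\ge2$. ♢

For $p\le6$ both ranges contain the usual bandwidth $(n^{-1}\log n)^{1/(p+4)}$. A finer resolution deals with smaller bandwidths, which may be chosen from the data.

**Corollary 3.** *Assume $(P_2)$ and the conditions of Theorem 2, and fix $\tau>0$. For suitable resolutions the following hold almost surely, for every sequence $b_n\le n^{-\tau}$. Write $m_n=n^{1-2/r}b_n^p$.*

*(i) For fixed $x\in D$, if $m_n/\log^2n\to\infty$, then $S_n(x)-S_n^*(x)=o[(nb_n^p)^{-1/2}]$.*

*(ii) If $D$ is bounded and $m_n/\log n\to\infty$, then $\sup_D|S_n-S_n^*|=o[\sqrt{\log n/(nb_n^p)}]$.*

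*(iii) Suppose that $(S)$ holds, or that $D$ is bounded and $(P_q)$ holds for some $q>2$. If $m_n/\log^3n\to\infty$, then $\sup_D|S_n-S_n^*|=o[(nb_n^p\log n)^{-1/2}]$.*

*Proof.* Take $\gamma>1/p$ and $0<\nu<\tau$ with $(p-1)\gamma+\nu<1$, and decrease $\eta$ if necessary. If the model is not exogenous, put $k_t=\lceil2^{j\nu}\rceil$ on block $j$. Then $\rho_n(b)+\delta_n\le Cn^{-c}$ for $n^{-1/p}\le b\le n^{-\tau}$. Apply (8) and Proposition 1. ♢

These three accuracies are enough to carry over from iid data, respectively, pointwise laws of the iterated logarithm, exact laws of the logarithm, and limit laws of maximum deviations of the type found by Bickel and Rosenblatt (1973). We spell out the extension of Stute's (1982) law.

**Corollary 4.** *Assume $(S)$ and $\mathbb E|X_0|^\alpha<\infty$ for some $\alpha>0$. Let $f$ be uniformly continuous, and let $K$ be continuous and piecewise polynomial. Suppose that $b_n\downarrow0$, $nb_n^p\uparrow\infty$, $nb_n^p/\log n\to\infty$ and $\log(1/b_n)/\log\log n\to\infty$. Then, almost surely,*

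$$\lim_{n\to\infty}\sqrt{\frac{nb_n^p}{2\log b_n^{-p}}}\ \sup_{x\in\mathbb R^p}|f_n(x)-\mathbb Ef_n(x)|=\sqrt{\kappa^p\sup f}.$$

*Proof.* For iid vectors with a bounded, uniformly continuous density, and for such $K$ and $b_n$, this limit is proved by Giné and Guillou (2002). Take $\gamma>1/p$ and $\eta$ small. By (8) and Proposition 1(d),

$$\sqrt{nb_n^p}\,\sup|f_n-f_n^*|=O\big(\sqrt{b_n\log n}+n^{-c}+\log n/\sqrt{nb_n^p}\big).$$

The first two terms tend to zero. The last is $o(\sqrt{\log(1/b_n)})$, as one sees by separating the cases $b_n^p\le n^{-1/2}$ and $b_n^p>n^{-1/2}$. ♢

### 2.3 Optimality

**Theorem 3.** *Let $X_0$ be bounded and assume (4). For each $n$, let $f_n^*$ be computed from any $n$ iid copies of $Z_1$ defined on the same space as the process. If $p\ge2$, then for all large $n$,*

$$\sup_x\|f_n(x)-f_n^*(x)\|\ge\frac c{\sqrt{nb_n^{p-1}}},\tag{11}$$

*and*

$$\mathbb P\Big[\sup_x|f_n(x)-f_n^*(x)|\ge c\sqrt{\frac{\log(1/b_n)}{nb_n^{p-1}}}\Big]\to1.\tag{12}$$

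*If $p=1$, then (11) holds provided $n^{-1}\operatorname{var}(\sum_{t\le n}X_t)$ has a limit different from $\operatorname{var}(X_0)$.*

Thus (9) is sharp. So is (10), including its logarithm, when $p\ge2$ and $b\le n^{-\tau}$. For $p\ge2$ the obstruction is the overlap of the lag vectors, and it is present even if the $X_t$ are independent.

## 3 Applications

We verify $(P_q)$ for two standard classes of models and show that Theorem 2 remains useful under long memory.

### 3.1 Nonlinear time series

Let (1) solve $X_t=R(X_{t-1},\ldots,X_{t-d},\varepsilon_t)$. Then $f(y|\mathcal F_t)=\chi(y;X_t,\ldots,X_{t-d+1})$ for some function $\chi$. Obtain $\check X_t$ from $X_t$ by replacing $(\varepsilon_s)_{s\le0}$ with an independent copy.

**Theorem 4.** *Suppose that $\mathbb E|X_t-\check X_t|^\alpha=O(\varrho^t)$ for some $\alpha>0$ and $\varrho\in(0,1)$, and that $\chi(y;\cdot)$ is Hölder continuous uniformly in $y$. Then $(P_q)$ holds for all $q<\infty$.*

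*Proof.* We follow the argument given for $q=2$ by Wu (2003, Theorem 3). For $t\ge d$, the variable $\chi(y;\check X_t,\ldots,\check X_{t-d+1})$ is independent of $\mathcal F_0$, so $\mathcal P_0$ annihilates it. If $\beta$ is the Hölder exponent, boundedness of $\chi$ gives

$$\|\mathcal P_0f(y|\mathcal F_t)\|_q\le C\sum_{i<d}\|\min(1,|X_{t-i}-\check X_{t-i}|^\beta)\|_q.$$

This decays geometrically, since $\min(1,u^{\beta q})\le u^{\min(\alpha,\beta q)}$. ♢

### 3.2 Linear processes

Let $X_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$ with $a_0=1$ and $\sum a_i^2<\infty$. Suppose that $\varepsilon_0$ is centered, lies in $L^q$ for some $q\ge2$, and has a Lipschitz density. Then (5) holds.

**Theorem 5.** *If $\sum|a_i|<\infty$, then $(P_q)$ holds. Suppose instead that $a_i=O(i^{-\beta})$ with $1/2<\beta<1$, that $q>2$, and that Conditions 1 and 2 hold with $D$ bounded. Then the conclusion of Corollary 3(iii) holds if $m_n/\log^3n\to\infty$ and $n^{2-2\beta}b_n^{p(1-2/q)}=O(n^{-c})$ for some $c>0$.*

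*Proof.* We have $f(y|\mathcal F_t)=f_0[y-\mathbb E(Z_{t+p+1}|\mathcal F_t)]$, where $f_0$ is a product of $p$ bounded Lipschitz functions. Replacing $\varepsilon_0$ by an independent copy gives

$$\|\mathcal P_0f(y|\mathcal F_t)\|_q\le v_t:=C\sum_{j=1}^p|a_{t+j}|.$$

This proves the first claim. For the second, expand $H_m$ in projections and separate the lags below $n$ from the rest. The inequalities of Doob and Burkholder give

$$\Big\|\max_{m\le n}|H_m(y)|\Big\|_q\le C\sqrt n\sum_{i<n}v_i+Cn\Big(\sum_{i\ge n}v_i^2\Big)^{1/2}\le Cn^{3/2-\beta}.$$

The proof of Proposition 1(c) now applies with $n^{3/2-\beta}$ in place of $\sqrt n$. Conclude from (8) as in Corollary 3. ♢

With bounded innovations, summable coefficients and $p\ge2$, both Corollary 2 and Theorem 3 apply to $f_n$ for Lipschitz $K$.

## 4 Proofs

**The construction.** Write $z=(z_1,z')$ with $z'\in\mathbb R^{p-1}$, so that $Z_t=(X_{t-1},Z_t')$. Adjoin to each pair $(\varepsilon_t,\theta_t)$ uniform variables $\omega_{t1},\omega_{t2},\omega_{t3}$ and a standard exponential variable $\xi_t$, all independent. Include them in $\mathcal F_t$, which changes none of the assumptions. Abbreviate $\bar{\mathbb E}_t=\mathbb E(\cdot|\mathcal F_{t-p-1})$.

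Let $Q(z,\cdot)$ be the quantile function of $G(z,\theta_0)$. The probability integral transform of $Y_t$ given $Z_t$, randomized by $\omega_{t1}$, yields a uniform variable $U_t$ independent of $\mathcal F_{t-1}$, with $Y_t=Q(Z_t,U_t)$. Hence $O_t=(Z_t,U_t)$ has law $\mu=f(z)\,dz\,du$ on $\mathbb R^p\times(0,1)$.

We now resample $O_t$ in part. Divide $\mathbb R^{p-1}$ into cubes of side $h_t$, called cells. Let $\Gamma_t(z')$ be the cell containing $z'$, and put

$$\bar f_t(z)=\int_{\Gamma_t(z')}f(z_1,v)\,dv.$$

When $p=1$ there is a single cell and such integrations are omitted. Using $\omega_{t2}$, draw $\tilde Z_t'$ from the density $f(X_{t-1},\cdot)/\bar f_t(Z_t)$ on $\Gamma_t(Z_t')$. Put $J_t=\lceil k_tU_t\rceil$ and $\tilde U_t=(J_t-\omega_{t3})/k_t$. In the exogenous case put $\tilde U_t=J_t=U_t$ instead. Set

$$\tilde Z_t=(X_{t-1},\tilde Z_t'),\qquad W_t=(\tilde Z_t,\tilde U_t).$$

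Then $O_t$ and $W_t$ are conditionally iid given $(X_{t-1},\Gamma_t(Z_t'),J_t)$. Moreover $(U_t,\tilde U_t)$ is independent of $\mathcal F_{t-1}\vee\sigma(\tilde Z_t)$.

Let $\mathcal G_0=\mathcal F_{-1}$ and $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(J_t,\omega_{t2},\omega_{t3},\xi_t)$. This is a filtration to which $(W_t,\xi_t)$ is adapted. Given $\mathcal G_{t-1}$, the vector $Z_t'$ is known and $X_{t-1}$ has a density

$$f_t^\circ\le k_tf_*.\tag{13}$$

Indeed, each value of $J_{t-1}$ has probability $1/k_{t-1}$ given $\mathcal F_{t-2}$. In the exogenous case $J_{t-1}$ is independent of $\mathcal F_{t-2}\vee\sigma(X_{t-1})$, so (13) holds with $k_t=1$.

It follows that, given $\mathcal G_{t-1}$, the variable $W_t$ is independent of $\xi_t$ and has $\mu$-density

$$\ell_t(z,u)=\ell_t(z)=\frac{f_t^\circ(z_1)\mathbf 1\{Z_t'\in\Gamma_t(z')\}}{\bar f_t(z)}.$$

We set $\ell_t=0$ where $\bar f_t=0$, a set that $Z_t$ avoids almost surely. For almost every $y$ and every cell $\Gamma$,

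$$\bar{\mathbb E}_t[f_t^\circ(y)\mathbf 1\{Z_t'\in\Gamma\}]=\int_\Gamma f(y,v|\mathcal F_{t-p-1})\,dv\le Ch_t^{p-1}.\tag{14}$$

Define

$$L_n=\sum_{t\le n}\xi_t\ell_t,\qquad V_t=L_t(W_t).$$

Lemma 3 will show that listing the $W_t$ in increasing order of $V_t$ produces an iid sequence.

**Lemma 1.** *Let $\zeta_t$ be $\mathcal F_t$-measurable and $R=\sum_{t\le n}(\zeta_t-\bar{\mathbb E}_t\zeta_t)$. Then $\|R\|^2\le(p+1)\sum\mathbb E\zeta_t^2$. If $\bar{\mathbb E}_t|\zeta_t|^l\le l!\,v_tT^{l-2}$ for all integers $l\ge2$, with nonrandom $v_t$ and $T$, then*

$$\|R\|_s\le C\Big(\sqrt{s\textstyle\sum v_t}+sT\Big),\qquad s\ge2.$$

*Proof.* The residue classes of $t$ modulo $p+1$ split $R$ into $p+1$ martingales, which gives the first claim. For $|\lambda|\le1/(4T)$, expansion of the exponential gives $\bar{\mathbb E}_t\exp[\lambda(\zeta_t-\bar{\mathbb E}_t\zeta_t)]\le\exp(8\lambda^2v_t)$. So each martingale obeys Bernstein's tail bound, and integrating it gives the second claim. ♢

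Fix $x$ and $b\in(0,1]$ with $b\ge h_n$. Let $B$ and $B^+$ be the cubes about $x$ of radii $Mb$ and $(M+1)b$, and let $I$ be the first edge of $B$. Let $B_t$ be the union of the sets $I\times\Gamma$ that meet $B$, where $\Gamma$ runs over the cells at time $t$. Its volume satisfies $|B_t|\le Cb(b+h_t)^{p-1}$, and $B_t\subset B^+$ when $h_t\le b$. Since $h_t\le t^{-\gamma}$ and $(p-1)\gamma<1$,

$$\sum_{t:\,h_t>b}|B_t|\le Cnb^p(h_n/b)^{1/\gamma},\qquad\sum_{t\le n}|B_t|\le Cnb^p.\tag{15}$$

**Lemma 2.** *Let $A_n=\int_B|L_n(z)-n|f(z)\,dz$. Then*

$$A_n\le A_n'+2\int_{B^+}\bar H_n+Cnb^p(h_n/b)^{1/\gamma},$$

*where, for any fixed $C_1$, $\|A_n'\|_s\le Cnb^p\delta_n^2\sqrt s$ for $2\le s\le C_1\log n$. Moreover, almost surely, $L_n\uparrow\infty$ $\mu$-almost everywhere.*

*Proof.* Split $L_n-n=\sum_{t\le n}(\xi_t\ell_t-1)$ into blocks. Within block $j$ the cells are fixed. Integrating out $z'$ cancels the denominator of $\ell_t$. By (14), the contribution of this block over $I\times\Gamma$ is therefore at most

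$$\int_I|\Delta_j(y,\Gamma)|\,dy+\int_{I\times\Gamma}\Big|\sum_t[f(z|\mathcal F_{t-p-1})-f(z)]\Big|\,dz.\tag{16}$$

Here the sums run over $t\le n$ in the block, and $\Delta_j=\sum_t(\zeta_t-\bar{\mathbb E}_t\zeta_t)$ with $\zeta_t=\xi_tf_t^\circ(y)\mathbf 1\{Z_t'\in\Gamma\}$.

Sum the second term of (16) over cells and blocks. The blocks with $h_t\le b$ give at most $2\int_{B^+}\bar H_n$. The others give at most $C\sum_{h_t>b}|B_t|$, which is bounded in (15).

Let $A_n'$ be the sum of the first terms. By (13), (14) and Lemma 1,

$$\|\Delta_j(y,\Gamma)\|_s\le C\big(\sqrt{sk_n2^{j[1-(p-1)\gamma]}}+sk_n\big).$$

Each block involves at most $Cb^{p-1}/h_n^{p-1}$ cells. Minkowski's inequality and a geometric summation give

$$\|A_n'\|_s\le Cnb^p(\delta_n^2\sqrt s+\delta_n^4\,s\log n).$$

This is the stated bound, because $\delta_n=O(n^{-c})$.

Finally take $b=1$. The ergodic theorem and bounded convergence give $\mathbb E\int_{B^+}\bar H_n=o(n)$, so $\mathbb EA_n=o(n)$. Wherever $L_n$ stays bounded, $|L_n-n|/n\to1$. By Fatou's lemma this happens only on a $\mathbb P\otimes\mu$-null set over $B$. Countably many such cubes cover $\mathbb R^p$. ♢

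For a function $\psi$ on $\mathbb R^p\times(0,1)$ put

$$R^+(\psi)=\sum_{t\le n}\psi(W_t)\mathbf 1\{V_t>n\}-\int\psi\,(L_n-n)_+\,d\mu,$$

$$R^-(\psi)=\sum_{t>n}\psi(W_t)\mathbf 1\{V_t\le n\}-\int\psi\,(L_n-n)_-\,d\mu.$$

Part (a) of the next lemma is the known rescaling theorem. We include its proof because it also gives (b).

**Lemma 3.** *(a) The points $(W_t,V_t)$, $t\ge1$, form a Poisson process with intensity $\mu(dw)\,dv$, $v>0$.*

*(b) For bounded $\psi$,*

$$\mathbb E\exp\Big\{R^\pm(\psi)-\int(e^\psi-1-\psi)(L_n-n)_\pm\,d\mu\Big\}\le1,\tag{17}$$

$$\|R^\pm(\psi)\|^2\le\mathbb E\int\psi^2(L_n-n)_\pm\,d\mu.\tag{18}$$

*Proof.* For a bounded measurable $\Psi(w,v)$, let

$$\mathcal E_m=\exp\Big\{\sum_{t\le m}\Psi(W_t,V_t)-\int\!\!\int_0^{L_m(w)}(e^{\Psi(w,v)}-1)\,dv\,\mu(dw)\Big\}.$$

Put $a(s)=\int\exp\{\Psi(w,L_{t-1}(w)+s\ell_t(w))\}\ell_t(w)\,\mu(dw)$. This is $\mathcal G_{t-1}$-measurable and bounded away from zero. At step $t$ the double integral changes by $\int_0^{\xi_t}[a(s)-1]\,ds$. Hence

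$$\mathbb E(\mathcal E_t/\mathcal E_{t-1}\mid\mathcal G_{t-1})=\int_0^\infty a(s)\exp\Big\{-\int_0^sa(v)\,dv\Big\}ds=1,$$

and $\mathcal E_m$ is a martingale.

If $\Psi\le0$ and $\Psi$ vanishes for large $v$, then $\mathcal E_m$ is bounded. Letting $m\to\infty$ and using Lemma 2, we get

$$\mathbb E\exp\sum_t\Psi(W_t,V_t)=\exp\iint(e^\Psi-1)\,dv\,d\mu.$$

This is the Laplace functional required in (a).

For (17) with the plus sign, take $\Psi=\psi(w)\mathbf 1\{v>n\}$ and use $\mathbb E\mathcal E_n=1$. For the minus sign, take $\Psi=\psi(w)\mathbf 1\{v\le n\}$ and apply Fatou's lemma to $\mathcal E_m/\mathcal E_n$ as $m\to\infty$.

Let $N_n=\#\{t:V_t\le n\}$. Both $|R^\pm(\psi)|$ and $\int|L_n-n|\,d\mu$ are bounded by a multiple of $n+N_n+\sum_{t\le n}\xi_t$, which has an exponential moment. So the left side of (17), with $\lambda\psi$ in place of $\psi$, is twice differentiable near $\lambda=0$. It has a maximum there, and the sign of its second derivative gives (18). ♢

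By (a), there is a random permutation $\pi$ of $\mathbb N$ with $V_{\pi(1)}<V_{\pi(2)}<\cdots$. The marks $W_j^*=W_{\pi(j)}$ are iid with law $\mu$ and are independent of the Poisson process $(N_n)$. We define

$$Z_j^*=\tilde Z_{\pi(j)},\qquad Y_j^*=Q(W_j^*).$$

**The decomposition.** Let $x\in D$, $b\in\mathcal B_n$ and $\phi(z,u)=K((x-z)/b)Q(z,u)$. Put

$$\zeta_{t1}=\phi(O_t)-\phi(W_t),\qquad\zeta_{t2}=\xi_t\int\phi\,\ell_t\,d\mu,$$

and define

$$R_i=\sum_{t\le n}(\zeta_{ti}-\bar{\mathbb E}_t\zeta_{ti})\quad(i=1,2),\qquad R_3=R^+(\phi)-R^-(\phi),$$

$$R_4=\sum_{j\le N_n}\phi(W_j^*)-\sum_{j\le n}\phi(W_j^*).$$

We have $\bar{\mathbb E}_t\zeta_{t2}=\bar{\mathbb E}_t\phi(W_t)$, $\sum_{t\le n}\zeta_{t2}=\int\phi L_n\,d\mu$, and

$$R_3=\sum_{t\le n}\phi(W_t)-\sum_{j\le N_n}\phi(W_j^*)-\int\phi\,(L_n-n)\,d\mu.$$

Adding the terms gives the identity

$$\sum_{t\le n}\phi(O_t)-\sum_{j\le n}\phi(W_j^*)=\iint\phi(z,u)H_n(z)\,dz\,du+R_1+R_2+R_3+R_4.\tag{19}$$

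Its left side is $nb^p[S_n(x)-S_n^*(x)]$. Since $H_n$ and $L_n$ do not depend on $u$, Condition 1 gives

$$\Big|\iint\phi H_n\Big|\le C\int_B\bar H_n,\qquad\int\phi^2|L_n-n|\,d\mu\le CA_n,\qquad\int(|\phi|+\phi^2)\,d\mu\le Cb^p.\tag{20}$$

These statements and the next lemma remain valid, with the same constants, when $Q$ is truncated at any level. They also hold when $Q$ is replaced by $1$, which covers $f_n-f_n^*$.

**Lemma 4.** *Assume Condition 1.*

*(a) If $p=1$, or if Condition 2 holds, then $\bar{\mathbb E}_t\zeta_{t1}^2\le v_t$ for nonrandom $v_t$ with $\sum_{t\le n}v_t\le Cnb^p\rho_n^2(b)$.*

*(b) For $t\le n$ and $l\ge2$, $\bar{\mathbb E}_t|\zeta_{t2}|^l\le l!\,C^lk_nb|B_t|$.*

*Proof.* (a) We have $\zeta_{t1}=0$ unless $Z_t\in B_t$. Thus $\bar{\mathbb E}_t\zeta_{t1}^2\le C|B_t|$. By (15) and $1/\gamma>2\eta$, this suffices for the times with $h_t>b$.

Let $h_t\le b$, so that $B_t\subset D^+$, and let $z,\tilde z\in B_t$. A monotone function bounded by $T$ has squared oscillations summing to at most $4T^2$ over the $k_t$ subintervals. Truncating $Q(z,\cdot)$ at $T=k_t^{1/r}$ therefore gives

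$$\|Q(z,U_t)-Q(z,\tilde U_t)\|^2\le C(T^2/k_t+T^{2-r})\le Ck_t^{2/r-1}.$$

No truncation is needed if $r=\infty$, and the left side vanishes in the exogenous case.

If $p=1$, then $\tilde Z_t=Z_t$. If $p\ge2$, then $|Z_t-\tilde Z_t|\le h_t$. Since the quantile coupling minimizes $L^2$ distance,

$$\|Q(z,\tilde U_t)-Q(\tilde z,\tilde U_t)\|\le\|G(z,\theta_0)-G(\tilde z,\theta_0)\|\le C|z-\tilde z|^\eta.$$

Together with the Hölder continuity of $K$, these bounds give

$$\bar{\mathbb E}_t\zeta_{t1}^2\le Cb^p[(h_t/b)^{2\eta}+k_t^{2/r-1}],$$

where the last term is absent in the exogenous case. Sum over $t$, using $2\eta\gamma<1$ and (6).

(b) Let $e_t=\mathbb P(Z_t\in B_t|\mathcal G_{t-1})$. Then $|\zeta_{t2}|\le C\xi_te_t$ and $\bar{\mathbb E}_te_t\le C|B_t|$. By (13), $e_t\le\min(1,Ck_nb)$. The claim follows from $\mathbb E\xi_t^l=l!$. ♢

**Proof of Theorem 1.** Write

$$H_m(y)=\sum_{i\ge0}\sum_{t\le m}d_{ti}(y),\qquad d_{ti}(y)=\mathcal P_{t-p-1-i}f(y|\mathcal F_{t-p-1}).\tag{21}$$

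For fixed $i$ the inner sum is a martingale with stationary differences. By the inequalities of Doob and Burkholder, $(P_q)$ implies

$$\sup_y\|\bar H_n(y)\|_q\le C\sqrt n.\tag{22}$$

So the integral in (19) has norm at most $Cb^p\sqrt n$. Lemmas 1 and 4 and (15) give $\|R_1\|^2\le Cnb^p\rho_n^2(b)$ and $\|R_2\|^2\le Cnb^pk_nb$.

Inequality (18) extends to $\phi$ by truncation and Fatou's lemma. With (20) and Lemma 2 it yields

$$\|R_3\|^2\le C\,\mathbb EA_n\le Cnb^p[\delta_n^2+n^{-1/2}+(h_n/b)^{1/\gamma}].$$

Given $N_n$, the term $R_4$ is, up to sign, a sum of $|N_n-n|$ iid variables. Hence $\|R_4\|^2\le C(nb^{2p}+\sqrt n\,b^p)$. Since $b^p\le k_nb$ and $n^{-1/2}\le\delta_n^2$, these bounds prove (7). ♢

**Proof of Corollary 1.** Take $\gamma>1/p$, so that $h_n/b_n\to0$. If the model is not exogenous, take $\nu>0$ and let $k_n\to\infty$ so slowly that (6) holds and $k_nb_n\to0$. For $p=1$ apply Theorem 1. For $p\ge2$ the bounds just proved make every term of (19) other than $R_1$ negligible. It remains to show that $\sum_{t\le n}\mathbb E\zeta_{t1}^2=o(nb_n^p)$.

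Since $O_t$ and $W_t$ are conditionally iid,

$$\mathbb E\zeta_{t1}^2\le2f_*^p\iint(\phi-\psi)^2\,dz\,du$$

for every function $\psi$ of the retained variables $(X_{t-1},\Gamma_t(Z_t'),J_t)$. Fix $a\in(0,1)$. The choice $\psi=0$ shows that the times $t\le an$ contribute at most $Canb_n^p$.

Weak continuity and Condition 1 imply $Q(y,\cdot)\to Q(x,\cdot)$ in $L^2(0,1)$ as $y\to x$. For $t>an$, let $\psi$ be the Lebesgue average of $K((x-z)/b_n)Q(x,u)$ over the sets on which resampling takes place. Translation is continuous in $L^2$, so the integral is $o(b_n^p)$ uniformly in these $t$. Now let $a\downarrow0$. ♢

**Proof of Theorem 2.** By the Borel–Cantelli lemma, almost surely for large $n$, the first $n$ responses of either sample are bounded by $Cn^{1/r}$ whenever their regressors lie in $D^+$. We may therefore truncate $Q$ at this level. Then $|\phi|\le T$, where $1\le T\le Cn^{1/r}$.

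If $D$ is unbounded, the moment assumption shows in the same way that both estimators eventually vanish for $|x|>n^C$. Since $K$ is Hölder continuous, the remaining pairs $(x,b)$ have a net of polynomial size such that passing to the nearest net point changes the truncated estimators by at most $1/n$. We take the net so fine that the cube $B^+$ of that net point lies within distance $(M+2)b$ of $x$.

Fix a net point, and let $s=C_1\log n$ with $C_1$ so large that the net has at most $n^{-2}e^s$ points. We use $\mathbb P(|R|>e\|R\|_s)\le e^{-s}$. By Lemmas 1, 2 and 4, outside an event of probability $3e^{-s}$,

$$|R_1|+|R_2|\le C\big[\sqrt{snb^p}\,\rho_n(b)+sT\big],\qquad A_n\le Ca+2\int_{B^+}\bar H_n,$$

where $a=nb^p[\delta_n^2\sqrt s+(h_n/b)^{2\eta}]$.

Put $\lambda=\min(1/T,\sqrt{s/a})$, which is nonrandom and at most $1$. Apply (17) to $\pm\lambda\phi$, and use (20) together with $e^v-1-v\le v^2$ for $|v|\le1$. Outside a further event of probability $4e^{-s}$,

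$$|R_3|\le C\lambda A_n+2s/\lambda\le C\Big(\sqrt{sa}+sT+\int_{B^+}\bar H_n\Big).$$

Almost surely, $|N_n-n|\le\sqrt{n\log n}$ for large $n$. Conditionally on such a value of $N_n$, Bernstein's inequality gives, except with probability $2e^{-s}$,

$$|R_4|\le C\big[b^p\sqrt{n\log n}+\sqrt{sb^p}\,(n\log n)^{1/4}+sT\big].$$

The exceptional probabilities are summable over the nets and over $n$. Insert these bounds in (19) and divide by $nb^p$ to obtain (8). ♢

**Proof of Proposition 1.** Since $\bar H_n$ is constant on blocks, it suffices to consider $n=2^j$.

(a) The supremum over $b$ is at most $2^p$ times the maximum over $O(j)$ values $b=2^{-l}b_0$. By (22), this maximum exceeds $j^2\sqrt n$ with probability $O(j^{-3})$, which is summable.

(b) Let $|\cdot|_q$ denote the norm of $L^q(D^+)$. Put $\vartheta_i(y)=\|d_{1i}(y)\|$ and $a=\min(\tau,1)/8$, and discard the terms with $\vartheta_i=0$. Split $d_{ti}$ into three parts according as $|d_{ti}|/\vartheta_i$ lies in $[0,n^a]$, $(n^a,n^2]$ or $(n^2,\infty)$. Recenter each part to be a martingale difference. By (21), $\bar H_n\le\bar H^{(1)}+\bar H^{(2)}+\bar H^{(3)}$, where each term is formed from one part in the same way as $\bar H_n$. Hölder's inequality gives

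$$b^{p/2}\Lambda_n(x,b)\le C\big(b^{p/4}|\bar H^{(1)}|_4+|\bar H^{(2)}|_2+b^{-p/2}|\bar H^{(3)}|_1\big).$$

By $(P_2)$, $\|\bar H^{(1)}(y)\|_4\le Cn^{1/2+a}$ and $\mathbb E\bar H^{(3)}(y)\le C/n$. Since $b^{p/4}\le Cn^{-\tau/4}$ and $b^{-p/2}\le\sqrt n$, the first and third terms are $o(\sqrt n)$ almost surely.

For the second term let

$$e_{ij}(y)=\mathbb E\big[(d_{1i}/\vartheta_i)^2\mathbf 1\{2^{aj}<|d_{1i}|/\vartheta_i\le4^j\}\big].$$

The inequalities of Doob and Cauchy–Schwarz give $\|\bar H^{(2)}(y)\|^2\le Cn\sum_i\vartheta_ie_{ij}$. For every $u$,

$$\sum_{j\ge1}j^{-1}\mathbf 1\{2^{aj}<u\le4^j\}\le1+\log(2/a),$$

so $\sum_je_{ij}/j\le C$. Therefore $\sum_j\mathbb E|\bar H^{(2)}|_2^2/(j2^j)<\infty$, and $|\bar H^{(2)}|_2=o(\sqrt{n\log n})$ almost surely.

(c) Hölder's inequality gives $\Lambda_n(x,b)\le Cb^{-p/q}|\bar H_n|_q$. By (22), $\sum_jj^{-2}2^{-jq/2}\,\mathbb E|\bar H_{2^j}|_q^q<\infty$.

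(d) We use the law of the iterated logarithm of Cuny (2015). For a centered stationary sequence $(\zeta_t)$ in a separable Hilbert space that is a causal function of iid variables and satisfies $\sum_{t\ge0}(\mathbb E|\mathcal P_0\zeta_t|^2)^{1/2}<\infty$, it gives $|\sum_{t\le n}\zeta_t|=O(\sqrt{n\log\log n})$ almost surely. Apply this in $\mathbb H$ and use the Sobolev inequality. ♢

**Proof of Theorem 3.** Write $b=b_n$. Both estimators vanish outside a fixed cube.

If $p=1$, then $\int x[f_n(x)-f_n^*(x)]\,dx$ is the difference of the two sample means. Its $L^2$ norm is at least the absolute difference of their standard deviations, which is at least $cn^{-1/2}$. Minkowski's inequality gives (11).

Let $d=p-1\ge1$, and let $z''$ consist of the first $d$ coordinates of $z$. For $y\in\mathbb R^d$ define

$$\mathcal T\varphi(y)=\int_{\mathbb R}[\varphi(v,y)-\varphi(y,v)]\,dv,\qquad\psi_y(z)=K\Big(\frac{y-z'}b\Big)-K\Big(\frac{y-z''}b\Big),$$

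with the $d$-fold product kernel. Then $\mathcal Tf_n(y)=(nb^d)^{-1}\sum_t\psi_y(Z_t)$. Since $Z_t'=Z_{t-1}''$, this sum telescopes, so

$$|\mathcal Tf_n(y)|\le C/(nb^d).\tag{23}$$

We show that $\mathcal Tf_n^*$ is much larger.

The function $v_b(y)=b^{-d}\,\mathbb EK^2((y-Z_1')/b)$ is uniformly bounded, is supported in a fixed cube, and has integral $\kappa^d$. Hence $v_b\ge c$ on a set of measure at least $c$. In this set choose points $y_1,\ldots,y_m$, with $m\ge cb^{-d}$, at mutual distances exceeding $2Mb$.

Confining both $Z_1'$ and $Z_1''$ to cubes of side $2Mb$ confines all $p$ coordinates of $Z_1$, and so has probability $O(b^p)$. By stationarity the variables $\psi_i=\psi_{y_i}(Z_1)$ are centered. They therefore satisfy

$$\mathbb E\psi_i^2=2b^dv_b(y_i)+O(b^p),\qquad\mathbb E\psi_i\psi_l=O(b^p)\quad(i\ne l),\qquad\mathbb E|\psi_i|^3\le Cb^d.$$

In particular $\|\mathcal Tf_n^*(y_1)\|\ge c(nb^d)^{-1/2}$. With (23) and Minkowski's inequality, this proves (11).

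Let $E_i$ be the event that $\mathcal Tf_n^*(y_i)$ exceeds $u=\frac13\sqrt{\log(1/b)}$ times its standard deviation. Let $w$ be the standard normal tail probability at $u$, so that $w\ge b^{1/8}$ for small $b$.

The multivariate Berry–Esseen theorem (Bentkus, 2003) bounds the normal approximation error on convex sets, in fixed dimension, by $Cn^{-1/2}$ times the third absolute moment of a standardized summand. In dimensions one and two this bound is here $O[(nb^d)^{-1/2}]=O(\sqrt b)$. The correlations are $O(b)$. Thus, uniformly in $i\ne l$,

$$\mathbb P(E_i)=w+O(\sqrt b),\qquad\mathbb P(E_i\cap E_l)=w^2+O(\sqrt b).$$

By Chebyshev's inequality, the probability that no $E_i$ occurs is at most $C[(mw)^{-1}+\sqrt b/w^2]$, which tends to zero. Since $\sup|\mathcal T(f_n-f_n^*)|\le C\sup|f_n-f_n^*|$, (12) now follows from (23). ♢

## REFERENCES

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

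Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* **21** 374–400.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

El Machkouri, M. (2014). Kernel density estimation for stationary random fields. *ALEA* **11** 259–279.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24** 726–748.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* **6** 115–142.

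Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

Meyer, P.-A. (1971). Démonstration simplifiée d'un théorème de Knight. *Séminaire de Probabilités V. Lecture Notes in Math.* **191** 191–195.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26** 1570–1613.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17** 2545–2593.

Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

Vere-Jones, D. and Schoenberg, F. P. (2004). Rescaling marked point processes. *Aust. N. Z. J. Stat.* **46** 133–143.

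Wu, W. B. (2003). Nonparametric estimation for stationary processes. Technical Report 536, Department of Statistics, University of Chicago.

Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: an asymptotic theory. *Stochastic Process. Appl.* **120** 2412–2431.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
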